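# When Nearly Deterministic GAIL Restarts: Exact Limit Laws for Gradient Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) observed that generative adversarial imitation learning (GAIL) with deterministic policies fails on a substantial fraction of seeds. They studied the gradient at a fixed Gaussian policy as its variance $\sigma^2$ vanishes. We ask what the whole training run converges to in that limit. On a linear-Gaussian task, with exact gradients and an optimal discriminator, the answer changes sharply when the learning rate $\alpha$ crosses $\sigma$. If $\alpha\ll\sigma$, training reaches the expert and stays there. If $\sigma\ll\alpha$, exploding gradients throw it back by distances of order one, even as $\alpha\to0$.

For plain gradient descent with scalar actions, the error has an explicit law built from $\mathrm{Beta}(1/6,5/6)$. With normalized rewards and any action dimension, each squared singular value of the error becomes twice the waiting time for the next zero of an independent Brownian motion. With two or more action dimensions, even the best iterate then stays away from the expert. Reward clipping only changes the clock. We also bound the time at which the gradient flow comes near an explosion, for kernel policies in general environments.

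## 1 Introduction

With an optimal discriminator, GAIL (Ho and Ermon 2016) minimizes the Jensen–Shannon divergence between the occupancy measures of the learner and the expert. Wang et al. (2024) report that its deterministic version (DE-GAIL) diverges in over a third of their runs, while its stochastic version (ST-GAIL) is stable. They model DE-GAIL by a Gaussian policy with vanishing covariance. They attribute the failures to disparity between the learner's and the expert's actions, and they propose to clip the reward.

Their probability bound concerns a gradient estimator at one fixed policy. The probability that a *run* fails depends on which policies training visits, and on what happens after an explosion. We therefore ask:

> As the covariance vanishes, what is the law of a training run over the random seed?

We find that explosions are triggered when the learner comes to *agree* with the expert in one action direction, which training itself brings about. Our contributions are these:

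- We derive exact limit laws for training on a linear-Gaussian task, on both sides of the threshold $\alpha\asymp\sigma$ (Theorems 1 and 2).
- For normalized rewards, we compute the probability of an explosion by a given time. Reward clipping does not remove the failure, and for vector actions neither does early stopping (Corollaries 1 and 2, Proposition 1).
- We show that the conservation law behind the first explosion extends to kernel policies and to environments that react to actions (Theorem 3).

The closest earlier results are those of Kong and Tao (2020) on chaotic gradient descent, and of Thaler (1998) and Sera (2020) on intermittent maps. Supplementary Material D gives the comparison.

## 2 Evidence of Restarts in GAIL

This section is heuristic. Let the state $s$ be a standard normal scalar, and let the learner's mean action differ from the expert's by $xs$. For $|x|\gg\sigma$, the learner earns reward essentially only where $|xs|\lesssim\sigma$. Its mean reward is thus proportional to $\sigma/|x|$, and gradient ascent on the logarithm of the mean reward is
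$$x\mapsto x-\alpha/x .$$
This is Boole's transformation.

The square $x^2$ falls by about $2\alpha$ per step until $|x|\approx\sqrt\alpha$. Each passage through this zone has a chance of order $\sqrt\alpha$ of landing within $\alpha$ of zero, in which case the next step has length of order one. About $\alpha^{-1/2}$ passages occur in $1/\alpha$ steps. The two factors cancel, so a smaller learning rate should not make restarts rarer. Policy noise caps each step at $\alpha/\sigma$, which suggests the threshold.

## 3 Restarts in GAIL: A Probability View

### 3.1 Background and Notation

**Policies and updates.** Actions lie in $\mathbb R^m$. The learner is $\pi_h(\cdot|s)=\mathcal N(h(s),\sigma^2I)$ and the expert is $\pi_{h_E}$, with the same $\sigma$. Put $\Delta=h-h_E$. Write $\nu^h,\nu^E$ for the discounted state distributions and $\rho^h,\rho^E$ for the state-action distributions. The optimal discriminator is $D^*=\rho^E/(\rho^E+\rho^h)$, and the reward is $-\log(1-D^*)$. Define the *overlap*
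$$\Omega(h)=\log2-D_{\rm JS}(\rho^h,\rho^E).$$
We study the plain and the normalized update:
$$\Delta_{n+1}=\Delta_n-\alpha\nabla D_{\rm JS}=\Delta_n+\alpha\nabla\Omega,\tag{P}$$
$$\Delta_{n+1}=\Delta_n+\alpha\nabla\log\Omega.\tag{N}$$

**The linear-Gaussian task.** States are i.i.d. $\mathcal N(0,I_d)$ with $d\ge m$. Policies are linear, so $\Delta$ is an $m\times d$ matrix with the Frobenius norm. By symmetry between the two policies, $\Omega$ equals the learner's mean reward. Thus (N) is (P) with rewards divided by their mean.

The initial error $\Delta_0$ has an arbitrary fixed Lebesgue density and is the only source of randomness. Let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $\Delta_0\Delta_0^\top$. Both updates preserve singular vectors (Lemma 2), so
$$\Delta_n=U\,\mathrm{diag}(x_{1,n},\dots,x_{m,n})\,V^\top,\qquad x_{i,0}=\sqrt{\lambda_i}.$$

**Definition 1.** Consider a sequence of pairs $(\alpha,\sigma)$ with $\sigma\to0$ and $\alpha$ bounded. It is in the *ST regime* if $\alpha/\sigma\to0$, and in the *DE regime* if $\sigma/\alpha\to0$.

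In particular, vanishing covariance at a fixed learning rate is in the DE regime.

### 3.2 Exploding Gradients Along Training

Put $c_0=2\int_{\mathbb R}(1+4\omega^2)^{-3/2}\operatorname{sech}(\pi\omega)\,d\omega$.

**Theorem 1.** *Run (P) on the linear-Gaussian task with $m=1$. Fix $t>0$ and let $n=\lfloor t/(c_0\alpha\sigma)\rfloor$. Jointly with $\Delta_0$, the cube $\|\Delta_n\|^3$ converges in law to*
$$
\begin{cases}
(\|\Delta_0\|^3-3t)_+ & \text{in the ST regime},\\[3pt]
(\|\Delta_0\|^3-3t)_+ + (3t-\|\Delta_0\|^3)_+\,\dfrac{1-B}{B} & \text{in the DE regime},
\end{cases}
$$
*where $B\sim\mathrm{Beta}(1/6,5/6)$ is independent of $\Delta_0$.*

**Proof.** See Supplementary Material A.4.

**Remark 1.** Both regimes reach the expert at time $\|\Delta_0\|^3/3$. In the DE regime the error then grows like $t^{1/3}$, and its limit law has a tail of order $r^{-1/2}$. Any bounded learning rate for which the approach takes $o(\sigma^{-2})$ steps is in this regime.

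For the normalized update we obtain the whole process in every dimension. Let $\beta_1,\dots,\beta_m$ be standard Brownian motions, independent of each other and of $\Delta_0$. Define
$$Z_i=\{\lambda_i/2+u:\ u\ge0,\ \beta_i(u)=0\},\qquad \Lambda_i(t)=2\inf\{z-t:\ z\in Z_i,\ z>t\}.$$

**Theorem 2.** *Run (N) on the linear-Gaussian task with $\alpha\to0$. Jointly with $\Delta_0$, the finite-dimensional distributions of $t\mapsto(x_{i,\lfloor t/\alpha\rfloor}^2)_{i\le m}$ converge to those of*
$$\big((\lambda_i-2t)_+\big)_{i\le m}\ \text{ in the ST regime},\qquad \big(\Lambda_i(t)\big)_{i\le m}\ \text{ in the DE regime}.$$
*At a fixed time, $\Lambda_i(t)$ is distributed as $(\lambda_i-2t)_++(2t-\lambda_i)_+C_i^2$, where the $C_i$ are standard Cauchy variables independent of each other and of $\Delta_0$.*

**Proof.** See Supplementary Material A.3.

An explosion matters when it produces an update of non-vanishing length. Let
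$$M_t=\max_{n<\lfloor t/\alpha\rfloor}\|\nabla\log\Omega(\Delta_n)\|.$$
In the ST regime, $\alpha M_t\le\sqrt m\,\alpha/\sigma\to0$ by Lemma 2.

**Corollary 1.** *In the DE regime of Theorem 2, $M_t^2\to\sum_i(\lambda_i-2t)^{-1}$ on the event $\{\lambda_1>2t\}$. Moreover, for every $r>0$,*
$$\liminf\Pr(\alpha M_t\ge r)\ \ge\ 1-\mathbb E\prod_{i:\lambda_i<2t}\frac2\pi\arctan\frac r{\sqrt{2t-\lambda_i}} .$$

**Proof.** See Supplementary Material A.5.

Letting $r\downarrow0$, the limiting probability of an explosion by time $t$ is exactly $\Pr(\lambda_1<2t)$. One might hope to save the best checkpoint and ignore the restarts. This fails for vector actions, because planar Brownian motion does not hit points.

**Corollary 2.** *In the DE regime of Theorem 2 with $m\ge2$, for every $t>0$,*
$$\lim_{r\downarrow0}\ \limsup\ \Pr\Big(\min_{n\le t/\alpha}\|\Delta_n\|\le r\Big)=0 .$$

**Proof.** See Supplementary Material A.5.

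### 3.3 Exploding Gradients in General Environments

Before the first explosion, all eigenvalues of $\Delta\Delta^\top$ fall at the same speed. This property needs neither linear policies nor Gaussian states.

Following Wang et al., let the components of $h$ and $h_E$ lie in a reproducing kernel Hilbert space with kernel $\kappa$. Assume that $\kappa(s,s)\le1$ and that the space contains the constant function $\mathbf 1$. Assume also that $h\mapsto\ell_h=\log(d\nu^h/d\nu^E)$ is a $C^2$ map into the bounded functions, with derivative of norm at most $L$.

Let $G=(\langle\Delta_i,\Delta_j\rangle)_{i,j\le m}$, with initial eigenvalues $\lambda_1\le\dots\le\lambda_m$. We consider the flow $\dot h=\nabla\log\Omega$, which is a time change of the gradient flow of $D_{\rm JS}$.

**Definition 2.** A policy $h$ is *$(c,K)$-explosive* if some constant shift $v\in\mathbb R^m$ with $|v|\le K\sigma$ satisfies $\|\nabla\log\Omega(h+v)\|\ge c/(\sigma\|\mathbf 1\|)$.

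**Theorem 3.** *For every $m$ and $\delta\in(0,1)$ there are $c,K>0$, depending on nothing else, with the following property. If $L\|\Delta(0)\|\le c$ and $L\sigma\|\mathbf 1\|\le c$, then the flow first meets a $(c,K)$-explosive policy at a time $t_*\le\lambda_1/(2-2\delta)$, and*
$$\|G(t)-G(0)+2tI\|_{\rm op}\le2\delta t\qquad(t\le t_*).$$
*In particular, $\|\Delta(t_*)\|^2\ge\sum_i\big(\lambda_i-\frac{1+\delta}{1-\delta}\lambda_1\big)_+$.*

**Proof.** See Supplementary Material B.

**Remark 2.** If actions do not influence states, then $L=0$, and the theorem covers every state distribution and every initialization. Otherwise it covers warm starts. When $\lambda_m>\lambda_1$ and $\delta$ is small, the remaining error has a positive lower bound independent of $\sigma$. The conclusion is weaker than Corollary 1, since the large gradient lies within $K\sigma$ of the path and need not lie on it.

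### 3.4 Clipping and Modifying the Reward

Return to the linear-Gaussian task. Write a reward as $R(l)$, where $l=\log\frac{D^*}{1-D^*}$, and consider
$$\Delta_{n+1}=\Delta_n+\alpha\,\frac{\mathbb E_{\rho^h}[R(l)\nabla\log\pi_h]}{2\,\mathbb E_{\rho^h}[R(l)]},$$
with $0/0=0$. For the reward $-\log(1-D^*)$, this is (N).

**Proposition 1.** *Let $R$ be nondecreasing and not identically zero, with $0\le R(l)\le Ce^{l/2}$. There is $c_R>0$ such that the DE conclusion of Theorem 2 holds for this update, with $\lfloor t/\alpha\rfloor$ replaced by $\lfloor t/(c_R\alpha)\rfloor$.*

**Proof.** See Supplementary Material C.

This covers the rewards $-\log(1-D)$, $D$, $D^2$ and $\sqrt D$ listed by Wang et al., as well as their versions clipped at any positive level. The pseudocode of their CREDO method discards high-reward demonstrations instead of capping the reward. We do not analyze that variant.

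The AIRL reward $R(l)=l$ (Fu, Luo and Levine 2018) is not covered. Its policy gradient is exactly $-\Delta/\sigma^2$, so the unnormalized update with learning rate below $\sigma^2$ converges geometrically.

## 4 Conclusion

In nearly deterministic GAIL, gradient descent can retain randomness of order one as its learning rate vanishes. On the linear-Gaussian task, the ratio $\alpha/\sigma$ decides whether this happens, and the resulting laws are explicit.

Our results assume an optimal discriminator, exact gradients, and equal noise for learner and expert. They do not establish that this mechanism causes the MuJoCo failures of Wang et al. We have not proved limit laws for (P) with $m\ge2$, for $\alpha\asymp\sigma$, or for environments that react to actions.

---

# Supplementary Material

## A Analysis of Restarts

For measures, $\|\cdot\|$ is the total variation norm.

### A.1 Reduction to a map on singular values

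We have $\Omega=\int\psi(\rho^h,\rho^E)$, where
$$\psi(x,y)=\tfrac x2\log(1+y/x)+\tfrac y2\log(1+x/y).$$
Let $\varphi$ be the standard normal density on $\mathbb R^m$. Put $b=\frac14+\omega^2$ and $w=\operatorname{sech}(\pi\omega)/(4b)$.

**Lemma 1.** *We have $\Omega(h)=\mathbb E_{\nu^E}F(\Delta(s)/\sigma,\ell_h(s))$, where*
$$F(u,\ell):=\int\psi\big(e^\ell\varphi(z-u),\varphi(z)\big)\,dz=e^{\ell/2}\int_{\mathbb R}\cos(\omega\ell)\,e^{-b|u|^2/2}\,w\,d\omega .$$

*Proof.* The first claim follows from the homogeneity of $\psi$. Write $\psi=\sqrt{xy}\,k(\log(x/y))$, where $k$ is bounded. The identity $\psi_{xy}=1/(2x+2y)$ reads
$$\tfrac14k(\ell)-k''(\ell)=\tfrac14\operatorname{sech}(\ell/2)=\tfrac14\int e^{i\omega\ell}\operatorname{sech}(\pi\omega)\,d\omega .$$
Its unique bounded solution is $k(\ell)=\int e^{i\omega\ell}w\,d\omega$. Now use $\int\varphi(z-u)^{1/2+i\omega}\varphi(z)^{1/2-i\omega}dz=e^{-b|u|^2/2}$. ∎

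Put $\Phi=F(\cdot,0)$ and $\varepsilon_i=\sigma^2/x_i^2$. Set $(p,\eta)=(1,\alpha)$ for (N), and $(p,\eta)=(2,c_0\alpha\sigma)$ for (P) with $m=1$.

**Lemma 2.** *On the linear-Gaussian task, the updates preserve $U$ and $V$. In the two cases above they act on $x$ by*
$$T_\sigma(x)_i=x_i-\eta\,g_i\operatorname{sgn}(x_i)|x_i|^{-p},$$
*with zero coordinates left fixed. Moreover:*

1. *$g_i$ is a smooth function of $\varepsilon\in[0,1]^m$, and $g_i(0)=1$.*
2. *Everywhere, $\max(0,1-6\varepsilon_i)\le g_i\le1$.*
3. *Each coordinate moves by at most $\alpha/\sigma$.*

*Proof.* The gradient is $\sigma^{-1}\mathbb E[\nabla\Phi(\Delta s/\sigma)s^\top]$, and $\Phi$ is radial. The part of $s$ orthogonal to the columns of $V$ is centered and independent of $V^\top s$. The law of $V^\top s$ is invariant under coordinate sign changes. Hence the gradient equals $U\,\mathrm{diag}(\partial_i\Omega(x))V^\top$, where Lemma 1 gives
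$$\Omega(x)=\int\prod_j(1+bx_j^2/\sigma^2)^{-1/2}\,w\,d\omega .$$

Let $\langle\cdot\rangle$ denote the average weighted by this integrand. The weight is proportional to $w\prod_j(b+\varepsilon_j)^{-1/2}$. Differentiation gives
$$g_i=\Big\langle\frac b{b+\varepsilon_i}\Big\rangle\ \text{ for (N)},\qquad g_1=\frac1{c_0}\int\frac{bw\,d\omega}{(b+\varepsilon_1)^{3/2}}\ \text{ for (P)}.$$
Since $b\ge1/4$ and $c_0=\int wb^{-1/2}$, claims 1 and 2 follow.

The product in the weight is nonincreasing in $b$, so $\langle b\rangle\le\int bw/\int w=1/(4\log2)<1$. Therefore $|\partial_i\log\Omega|\le\langle\sqrt b\rangle/(2\sigma)\le1/\sigma$. As $\Omega<1$, claim 3 holds for both updates. ∎

**Lemma 3.** *Fix $r,t>0$ and let $\sigma,\eta\to0$. Up to the first time that $|x_{i,n}|<r$,*
$$|x_{i,n}|^{p+1}=|x_{i,0}|^{p+1}-(p+1)\eta n+o(1),$$
*uniformly in the initial point and in $n\le t/\eta$. Afterwards, the coordinate stays in $(-r,r)$ for as long as its steps are shorter than $r$.*

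*Proof.* While $|x_i|\ge r$, one step changes $|x_i|^{p+1}$ by $-(p+1)\eta+O(\eta\sigma^2/r^2+\eta^2/r^{p+1})$. Summing gives the first claim. The second holds because every step points towards zero. ∎

In the ST regime all steps tend to zero, by Lemma 2. Since $r$ is arbitrary, **Lemma 3 proves the ST parts of Theorems 1 and 2.**

### A.2 Comparison with the noiseless map

Let $T(x)_i=x_i-\eta\operatorname{sgn}(x_i)|x_i|^{-p}$. This map is chaotic, so we compare laws rather than orbits. Pushforward contracts total variation. With $\mu_j=T^j_*\mu$, telescoping therefore gives
$$\|(T_\sigma^n)_*\mu-\mu_n\|\le\sum_{j<n}\|(T_\sigma)_*\mu_j-T_*\mu_j\|.\tag{1}$$

**Lemma 4.** *Assume claim 1 of Lemma 2. Let $\mu$ have a density $f$ that is positive and $C^1$ on each open orthant, with $|x_i\partial_i\log f|\le K$. Put $E=\sum_i\varepsilon_i$, $\theta_i=\eta/(\eta+|x_i|^{p+1})$ and $\theta=\max_i\theta_i$. Then*
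$$\|(T_\sigma)_*\mu-T_*\mu\|\le C\mu(E>c)+C\int_{E\le c}\theta E\,d\mu,$$
*where $c,C>0$ depend only on $m,p,g,K$.*

*Proof.* Work in one orthant, in the coordinates $y_i=\log|x_i|$. Take a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $c\le1/2$, put $\tilde g_i=1+\chi(E/c)(g_i-1)$. Since $\partial_{y_j}\varepsilon_j=-2\varepsilon_j$,
$$|\tilde g_i-1|+|\nabla_y\tilde g_i|\le CE\,\mathbf 1_{E\le2c},$$
with $C$ independent of $c$. Let $\tilde T$ be the map defined with $\tilde g$ in place of $g$. It agrees with $T_\sigma$ on $\{E\le c\}$.

We factor $\tilde T=T\circ S$, where $S(y)=y+v(y)$. The required equation is
$$(1-\theta_i)(e^{v_i}-1)+\theta_i(1-e^{-pv_i})=\theta_i(1-\tilde g_i).$$
The left side increases in $v_i$. At $v_i=0$ it vanishes and has derivative at least $1$. By the implicit function theorem, uniformly in $\theta_i\in[0,1]$, the solution is a smooth function of $\theta_i$ and of the right side, provided the latter is small. The solution vanishes when the right side does. Using $|\nabla_y\theta_i|\le(p+1)\theta_i$, we obtain
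$$|v|+\|Dv\|\le C\theta E\,\mathbf 1_{E\le2c}.$$

Choose $c$ so that this is at most $1/2$. Then $S$ is a diffeomorphism. The density $\hat f$ of $\mu$ in the coordinates $y$ has a Lipschitz logarithm. Summing over orthants,
$$\|S_*\mu-\mu\|=\int\big|\hat f-(\hat f\circ S)\det DS\big|\,dy\le C\int_{E\le2c}\theta E\,d\mu .$$
Apply $T_*$, and add $2\mu(E>c)$ for the set where $\tilde T$ and $T_\sigma$ may differ. ∎

### A.3 Proof of Theorem 2 in the DE regime

Here $T(z)=z-\alpha/z$ in each coordinate. For $\operatorname{Im}z\ge0$, let $\mathrm{Cau}(z)$ be the law of $\operatorname{Re}z+C_1\operatorname{Im}z$, with $C_1$ standard Cauchy. For a vector $z$, take the product law. Let $\zeta_t(z)=\sqrt{z^2-2t}$ be the branch that preserves the upper half-plane, extended continuously to $\mathbb R$.

**Step 1: Cauchy initial laws.** Fix $z$ with all imaginary parts positive. We have $\operatorname{Im}T(z)\ge\operatorname{Im}z$. For $a>0$, the function $e^{iaT}$ is thus bounded and holomorphic in the upper half-plane. Its Poisson representation gives the classical identity (Letac 1977)
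$$T_*\mathrm{Cau}(z)=\mathrm{Cau}(Tz).$$

The points $T^jz$ form the Euler scheme for $\dot z=-1/z$. They stay in a half-plane on which this field is bounded and Lipschitz. Hence, if $\alpha n\to t$, then $T^nz\to\zeta_t(z)$, and the points $T^jz$ with $j\le n$ stay in a compact subset of the open half-plane.

The laws $\mathrm{Cau}(T^jz)$ therefore satisfy Lemma 4 with a common $K$, and their marginal densities are uniformly bounded. Each term of (1) is at most $C\int_{\mathbb R}\min(1,\sigma^2/x^2)\,dx=O(\sigma)$. The sum is $O(\sigma/\alpha)\to0$, so
$$\big\|(T^n_\sigma)_*\mathrm{Cau}(z)-\mathrm{Cau}(\zeta_t(z))\big\|\to0.\tag{2}$$

**Step 2: arbitrary densities.** Define $P_tH(x)=\int H\,d\,\mathrm{Cau}(\zeta_t(x))$. This operator preserves bounded continuous functions. Suppose that $H_\sigma$ are uniformly bounded and converge weak-$*$ in $L^\infty(\mathbb R^m)$ to a bounded continuous $H$. We claim that, when $\alpha n\to t$,
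$$H_\sigma\circ T_\sigma^n\to P_tH\quad\text{weak-}*.\tag{3}$$

Take $f\in L^1$, and let $f_a$ be its convolution with the product Cauchy kernel of scale $a$. Thus $f_a$ is the mixture of the laws $\mathrm{Cau}(x+ia)$ with weight $f(x)$. By (2) and dominated convergence,
$$\int f_a\,H_\sigma\circ T^n_\sigma\ \to\ \int f(x)\Big(\int H\,d\,\mathrm{Cau}(\zeta_t(x+ia))\Big)dx .$$
As $a\downarrow0$, we have $f_a\to f$ in $L^1$, and the right side tends to $\int fP_tH$. This proves (3).

Now let $t_1<\dots<t_q$, and let $H_1,\dots,H_q$ be bounded and continuous. Applying (3) repeatedly, from the last time backwards, gives
$$\prod_jH_j\circ T_\sigma^{\lfloor t_j/\alpha\rfloor}\to P_{t_1}\big(H_1P_{t_2-t_1}(H_2\cdots)\big)\quad\text{weak-}*.$$
Given $(U,V)$, the initial singular values have a density. Test the last display against this density times a bounded function of $\Delta_0$. We obtain convergence, jointly with $\Delta_0$, to the Markov process with kernels $P_t$.

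**Step 3: identification.** Under $P_t$ the coordinates move independently, and a square $x^2$ moves to
$$(x^2-2t)_++(2t-x^2)_+C_1^2.$$

For a Brownian motion $\beta$ started at zero, the wait from time $u$ to the next zero is distributed as $\beta(u)^2/N^2$, with $N$ an independent standard normal variable. This is the law of $uC_1^2$. The strong Markov property at the next zero shows that $\Lambda_i$ is Markov with the displayed transitions. Also $\Lambda_i(0)=\lambda_i$. ∎

### A.4 Proof of Theorem 1 in the DE regime

Use the variable $y=|x|\eta^{-1/3}$. The noiseless map becomes $T(y)=|y-y^{-2}|$, and the noise level becomes $\bar\sigma=\sigma\eta^{-1/3}$. Since $n=\lfloor t/\eta\rfloor$,
$$\bar\sigma\,n^{1/6}=O\big(\sqrt{\sigma/\alpha}\big)\to0.\tag{4}$$

Both branches of $T$, on $(0,1)$ and on $(1,\infty)$, map onto $(0,\infty)$. Define $a_0=0$ and $a_{j+1}-a_{j+1}^{-2}=a_j$. Then $a_1=1$, and $a_{j+1}^3-a_j^3\to3$, so $a_j^3\sim3j$. For $j\ge1$, the map $T$ sends the cell $I_j=(a_j,a_{j+1}]$ onto $I_{j-1}$.

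**Step 1: regularity of densities.** Suppose that $|(\log f)'(y)|\le K/(1+y)$ with $K\ge6$. Push $f$ forward along one branch. At $Ty$, the logarithmic derivative of the new density is bounded in absolute value by
$$\frac{Ky^3}{(1+y)(y^3+2)}+\frac{6y^2}{(y^3+2)^2}.$$
For $y>1$, this is at most $K/(1+y)$, because $3y^2(1+y)\le K(y^3+2)$. For $y<1$, it is at most $(K/4+3/2)y^2\le Ky^2/2$. In both cases it is at most $K/(1+Ty)$. The bound is thus preserved by each branch, and hence by their sum.

**Step 2: removing the noise.** Give $|x|$ a folded Cauchy law, that is, the law of the absolute value of a variable with law $\mathrm{Cau}(z)$, where $\operatorname{Im}z>0$. The density of $y$ satisfies the bound of Step 1, with $K$ independent of $\eta\le1$. So do the densities of all $\mu_j$. On $I_0$, the density of $\mu_j$ is therefore within a factor $2^K$ of $\mu_j(I_0)$.

Put $N_n=\sum_{j<n}\mu_j(I_0)$. An orbit that enters $(0,(a_n+1)^{-1/2})$ avoids $I_0$ for the next $n$ steps. The events of being in this interval at the times $j<n$ are thus disjoint. Summing their probabilities gives
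$$N_n\le2^K(a_n+1)^{1/2}\le Cn^{1/6}.$$

Apply Lemma 4 to the even extensions of the $\mu_j$, with $\eta=1$ and noise $\bar\sigma$. For small $\bar\sigma$, the $j$th term of (1) is at most
$$C\bar\sigma\,\mu_j(I_0)+C\bar\sigma^2\int_{y>1}y^{-5}\,d\mu_j .$$
Between visits to $I_0$, an orbit meets each other cell at most once, and $\sum_{j\ge1}a_j^{-5}<\infty$. The sum in (1) is therefore at most $C\bar\sigma(1+N_n)$, which tends to zero by (4).

Folded Cauchy densities span a dense subspace of $L^1(0,\infty)$, since a bounded function with vanishing Poisson integral is zero. We may consequently replace $T_\sigma$ by $T$ for every fixed initial density of $|x|$.

**Step 3: waiting times.** The first-return map of $T$ to $I_0$ has full smooth branches with absolute slope at least $3$. Step 1, started from a constant density, shows that every inverse branch $v$ satisfies $|v''/v'|\le6$. We use two published results.

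- Such a map is Gibbs–Markov, with a Lipschitz invariant density bounded away from zero. Consequently $T$ is conservative and ergodic for an invariant measure equivalent to Lebesgue measure, and $I_0$ is a Darling–Kac set (Aaronson 1997, §3.7 and Chapter 4).
- Suppose that the return time to a Darling–Kac set has a regularly varying tail of index $-\gamma$, where $0<\gamma<1$. Let $L_k$ be the time of the last visit up to time $k$. Then $L_k/k\Rightarrow\mathrm{Beta}(\gamma,1-\gamma)$ under every absolutely continuous initial law (Thaler 1998).

Here the return time exceeds $k$ exactly when $Ty>a_k$. This holds on an interval adjacent to zero, of length asymptotic to $(3k)^{-1/6}$. Hence $\gamma=1/6$.

Let $J_k$ be the index of the cell occupied at time $k$, which is also the wait until the next visit to $I_0$. Since $\{J_k>j\}=\{L_{k+j}<k\}$,
$$J_k/k\Rightarrow(1-B)/B.\tag{5}$$
Densities on $I_0$ with $6$-Lipschitz logarithm form a compact subset of $L^1$, so (5) holds uniformly over them.

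**Step 4: the initial descent.** In the variable $|x|$, the cells have length at most $\eta^{1/3}$. Replacing the initial density by its cell averages thus costs $o(1)$ in $L^1$. Fix $x>0$ with $x^3\ne3t$, and start uniformly on the cell $I_j$ containing $x\eta^{-1/3}$. Then $3\eta j\to x^3$.

If $x^3>3t$, the orbit lies in $I_{j-n}$ at time $n$, so $\eta y_n^3\to x^3-3t$.

If $x^3<3t$, the orbit enters $I_0$ at time $j$. By Step 1, its density there has a $6$-Lipschitz logarithm. Apply (5) with $k=n-j$, and use $a_j^3\sim3j$. This gives
$$\eta y_n^3\Rightarrow(3t-x^3)(1-B)/B.$$
Dominated convergence in $x$ finishes the proof. Convergence is joint with $\Delta_0$ because the initial density was arbitrary. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* On $\{\lambda_1>2t\}$, apply Lemma 3 with $r^2<\lambda_1-2t$. It gives $x_{i,n}^2=\lambda_i-2\alpha n+o(1)$. The squared gradient norm is $\sum_ig_i^2/x_{i,n}^2$, and $g_i\to1$, which proves the first claim.

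Suppose now that $\alpha M_t<r$. By Lemma 3, for small $\alpha$ and $\sigma$, every coordinate with $\lambda_i<2t$ enters $(-r,r)$ by step $\lfloor t/\alpha\rfloor$ and is still there at that step. Hence
$$\Pr(\alpha M_t\ge r)\ge\Pr\big(\exists i:\ \lambda_i<2t,\ |x_{i,\lfloor t/\alpha\rfloor}|>r\big).$$
Apply Theorem 2 and the portmanteau theorem. ∎

*Corollary 2.* By Lemma 2, one step lowers $\|\Delta\|^2$ by at most $2m\alpha$. Suppose that $\|\Delta_n\|\le r$ for some $n\le t/\alpha$. Let $\tau$ be the largest multiple of $r^2$ not exceeding $\alpha n$. For small $\alpha$,
$$\|\Delta_{\lfloor\tau/\alpha\rfloor}\|^2\le r^2+2m(r^2+\alpha)\le(2m+2)r^2.$$
There are finitely many possible $\tau$, and $\Lambda_i(\tau)\ge2\operatorname{dist}(\tau,Z_i)$. By Theorem 2, the upper limit in the statement is at most
$$\Pr\Big(\min_{\tau\in[0,t]}\big[\operatorname{dist}(\tau,Z_1)+\operatorname{dist}(\tau,Z_2)\big]\le(m+1)r^2\Big).$$

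At time $\lambda_2/2$, the pair of shifted Brownian motions is almost surely away from the origin, and it never hits the origin afterwards. The closed sets $Z_1$ and $Z_2$ are thus disjoint, so the minimum is almost surely positive. Let $r\downarrow0$. ∎

## B Analysis of General Environments

Write $\nabla_uF(u,\ell)=-W(u,\ell)\,u$. By Lemma 1,
$$W(u,\ell)=\tfrac14e^{\ell/2}\int\cos(\omega\ell)\,e^{-b|u|^2/2}\operatorname{sech}(\pi\omega)\,d\omega .$$
We need two bounds:
$$0\le\partial_\ell F\le F,\qquad 1-\frac{\ell^2}8\le\frac{e^{-\ell/2}W(u,\ell)}{W(u,0)}\le1.\tag{6}$$
The first follows from $0\le x\psi_x\le\psi$. The second follows from $\cos a\ge1-a^2/2$ and $\int\omega^2\operatorname{sech}(\pi\omega)\,d\omega=1/4$, because the Gaussian factor decreases in $|\omega|$.

**Lemma 5.** *For every $\delta>0$ there are $\epsilon,K>0$, depending only on $m$ and $\delta$, with the following property. Let $\mu$ be a finite nonzero measure on $\mathbb R^m$, and put $A(v)=\int\Phi(u+v)\,d\mu(u)$. If $|\log A(v)-\log A(0)|\le\epsilon$ for all $|v|\le K$, then*
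$$\Big\|\frac1{A(0)}\int W(u,0)\,uu^\top d\mu-I\Big\|_{\rm op}\le\delta .$$

*Proof.* Otherwise there are counterexamples $\mu_k$ with $\epsilon=1/k$ and $K=k$, normalized so that $A_k(0)=1$. Lemma 1 gives
$$\frac{c\,e^{-|u|^2/8}}{1+|u|}\le\Phi(u)\le e^{-|u|^2/8},\qquad W(u,0)\le e^{-|u|^2/8}.$$

Sum $A_k$ over the $2m$ points $\pm ae_i$. For each $a>0$, this shows that
$$\limsup_k\int\frac{e^{-|u|^2/8+a|u|/(4\sqrt m)}}{1+|u|}\,d\mu_k<\infty .$$
A subsequence of the measures $e^{-|u|^2/8}\mu_k$ therefore converges weakly to some $e^{-|u|^2/8}\mu$. Integrals of continuous functions of at most exponential growth converge as well. In particular $\Phi*\mu\equiv1$.

Hence $\mu$ has uniformly bounded mass on unit balls, and so is tempered. The function $\Phi$ is a Schwartz function and a positive mixture of centered Gaussians, so its Fourier transform never vanishes. It follows that $\mu$ is Lebesgue measure divided by $\int\Phi$.

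Integration by parts now gives $\int W(u,0)uu^\top d\mu=I$. The corresponding integrals for $\mu_k$ converge to this one, which is a contradiction. ∎

**Proof of Theorem 3.** Take $\epsilon,K$ from Lemma 5 with tolerance $\delta/2$. Consider a policy $h$ that is not $(c,K)$-explosive and satisfies $L\|\Delta\|\le c$. For $|v|\le K$,
$$|\log\Omega(h+\sigma v)-\log\Omega(h)|\le cK,\qquad \|\ell_{h+\sigma v}\|_\infty\le c(1+K).$$
Let $\mu$ be the law of $u=\Delta(s)/\sigma$ under $\nu^E$. By (6),
$$|\log A(v)-\log\Omega(h+\sigma v)|\le c(1+K).$$
Lemma 5 therefore applies once $c(2+3K)\le\epsilon$.

Differentiating the formula of Lemma 1 gives
$$\nabla\log\Omega=-\frac1{\sigma\Omega}\,\mathbb E_{\nu^E}\big[W(u,\ell_h)\,u\,\kappa(s,\cdot)\big]+\xi .$$
The term $\xi$ comes from the derivative of $\ell_h$, and $\|\xi\|\le L$ by (6). The reproducing property yields
$$\Big\|\dot G+\frac2\Omega\,\mathbb E_{\nu^E}\big[W(u,\ell_h)uu^\top\big]\Big\|_{\rm op}\le2L\|\Delta\|\le2c .$$
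By (6), replacing $\ell_h$ by $0$ changes the weight $W/\Omega$ by a factor $1+O(c)$, uniformly in $s$. Lemma 5 then gives, for small $c$,
$$\|\dot G+2I\|_{\rm op}\le\delta+O(c)\le2\delta .$$

Thus $\|\Delta\|^2=\operatorname{tr}G$ decreases, and the condition $L\|\Delta\|\le c$ persists. Outside the closed set of explosive policies, the velocity is bounded and locally Lipschitz. The flow therefore continues until it meets that set.

Integration gives the stated bound on $G(t)$. Since $G(t)$ is positive semidefinite, $t_*\le\lambda_1/(2-2\delta)$. The last claim follows from Weyl's inequality. ∎

## C Analysis of Reward Modification

**Proof of Proposition 1.** Put $u=\Delta s/\sigma$ and write the action as $h(s)+\sigma z$. Then $l=-|u|^2/2-u\cdot z$ and $\nabla\log\pi_h=zs^\top/\sigma$. By rotational symmetry,
$$\mathbb E_zR(l)=M(u),\qquad \tfrac12\mathbb E_z[zR(l)]=-Q(u)\,u/|u|$$
for radial functions $M$ and $Q$. Both are positive for $u\ne0$, because $R$ is nonnegative, nondecreasing and nonconstant. The growth bound on $R$ gives $M+Q\le C(1+|u|)e^{-|u|^2/8}$.

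As in Lemma 2, the update preserves $U$ and $V$. It sends $x_i$ to $x_i-\alpha\bar g_i/x_i$, where
$$\bar g_i(\varepsilon)=\frac{\int Q(u)\,u_i^2\,|u|^{-1}e^{-\sum_j\varepsilon_ju_j^2/2}\,du}{\int M(u)\,e^{-\sum_j\varepsilon_ju_j^2/2}\,du}.$$
This function is smooth on $[0,1]^m$. The value $c_R=\bar g_i(0)$ is positive and independent of $i$. Claim 1 of Lemma 2 thus holds with $\eta=c_R\alpha$ and $g_i=\bar g_i/c_R$. Sections A.2 and A.3 use no other property of $g$. ∎

## D Related Works

**Instability of GAIL.** The vanishing-covariance model and the kernel policies come from Wang et al. (2024). Our proofs do not use their theorems. In our task, the exact gradient at a fixed full-rank error is of order $\sigma^m$, in line with the vanishing gradients of Arjovsky and Bottou (2017), so explosions appear only along training. Guan, Xu and Liang (2021) give conditions for global convergence. Luo et al. (2024) trace non-convergence of a function-space flow to the entropy bonus, which is absent here. Rudner et al. (2021) find exploding gradients for KL regularization towards low-variance policies. To our knowledge, no earlier work gives a limit law for unstable GAIL runs.

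**Random limits of gradient descent.** Kong and Tao (2020) relate deterministic gradient descent on multiscale objectives to an approximate Gibbs law. That law concentrates at the minimizer as the learning rate vanishes, whereas our limits remain nondegenerate. Gess and Heydecker (2026) study spikes of stochastic gradient descent through large deviations.

**Intermittent maps.** Waiting-time laws for a fixed intermittent map are due to Thaler (1998). Sera (2020) proved functional versions with Bessel limits, which include a Brownian limit for Boole's map. The semigroup $\sqrt{z^2-2t}$ is known from Loewner theory and the Azéma martingale (see Franz, Hasebe and Schleißinger 2020). These results do not directly apply to the GAIL update, which is smooth, has bounded steps, varies with $\sigma$ and couples its coordinates. Our additions are the reduction of GAIL to these maps, and the transfer of their laws throughout the range $\sigma\ll\alpha$ from initial errors of order one.

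**Other borrowed ideas.** The Fourier representation of $\psi$ in Lemma 1 is known; see Vedaldi and Zisserman (2012). Conservation of eigenvalue gaps is known for the gradient flow of the determinant (Hilgert, Manon and Martens 2017), and it resembles the balancedness laws of Du, Hu and Lee (2018). Theorem 3 shows that an approximate form of it holds for GAIL until the gradient becomes large near the path.
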